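# Removing Cycles from BKBs - Causal Simulation Can Require Exponential Width

Claude

*Autonomous unpublished manuscript*

## Abstract

In a Bayesian Knowledge Base (BKB) the direction of causation may depend on context, so the graph on the variables may contain cycles. We consider complete BKBs, in which every maximal inference assigns all variables. We ask what it costs to replace one by an acyclic model that responds in the same way when the exogenous variables are set. Cost is measured by width, the logarithm of the largest table size in an optimal junction tree.

We prove that the width can grow exponentially. There are complete BKBs over binary variables, of width $\omega$ and size $2^{O(\omega)}$, for which every such Bayes network has width $2^{\Omega(\omega)}$. The bound needs no complexity assumption, allows arbitrary hidden variables, and holds even if the network need only predict one bit with probability 0.51. When strongly connected components have at most $s$ variables, the worst-case width lies between $c\min(s^{1-\epsilon},2^{c\omega})$ and $O(\omega\min(s,3^\omega))$, where $c>0$ depends only on $\epsilon>0$. Exponential growth in treewidth is likewise unavoidable, in the worst case, when a cyclic circuit or ground logic program is rewritten as an acyclic one computing the same function.

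## 1 Introduction

A Bayes network commits to one causal order for the whole population that it describes. Bayesian Knowledge Bases (BKBs [17]) do not. They consist of probabilistic if-then rules, which may derive $X$ from $Y$ in one context and $Y$ from $X$ in another. The graph on the variables can therefore contain cycles, although no single inference does. Contingent Bayesian networks [12] share this feature, while the usual tree and rule formats for context-specific independence [3, 15] retain a fixed order.

Rosen, Shimony and Santos [16] gave BKBs a distribution semantics and argued that cycles are worth keeping. Merging the variables of a cycle takes too much space, and both merging and passing to a Markov network discard the causal structure. These are objections to two particular translations. They leave open whether another translation, with well chosen auxiliary variables, could produce a Bayes network that keeps the causal content and is about as easy to reason with. The number of variables is no obstacle, since cycles can be unrolled. The quantity at stake is the *width*, a form of treewidth weighted by domain sizes, because junction-tree inference [10] takes time exponential in it.

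The known translations are expensive. The Bayes network associated with a BKB in [18] has exponential size. In database theory, Amarilli, Bourhis, Monet and Senellart [1, Theorem 34] convert a stratified cyclic circuit of treewidth $k$ into an acyclic circuit of treewidth $2^{k^{O(1)}}$. In logic programming, the cycle breaking of Eiter, Hecher and Kiesel [6] multiplies treewidth by a factor that depends on how cyclic the program is.

Much less is known about lower bounds. The closest we know of is Hecher's [8]: under the Exponential Time Hypothesis, efficient reductions from normal programs to SAT cannot keep the treewidth to $o(k\log k)$. Unconditional bounds on circuit treewidth [2, 4] rest on rectangle covers across a cut. Such arguments apply equally to complete BKBs, so they cannot separate cyclic from acyclic models.

We show that the exponential cost is real. The only causal requirement placed on the acyclic model is that it give the right answer when the exogenous variables of the BKB are set by intervention. We construct complete BKBs of size $M$ and treewidth at most 4, on which exact reasoning takes time polynomial in $M$, while every junction tree of every such acyclic model has a table with $2^{M^{\Omega(1)}}$ entries. The acyclic model may itself use context-specific rules, so the gap is due to cycles. We also show that plain unrolling has a nearly optimal dependence on the size of the strongly connected components. Some causal requirement is essential, because the joint distribution alone can always be represented with no increase in width.

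Our construction nests a known gadget, which applies given functions in an order chosen by a control variable [5]. Fixed-order circuits need extra black-box calls to imitate this gadget, by results on common supersequences [7, 9]. A related advantage of adaptive over fixed movement is known for two-way automata [11]. The difficulty here is that an arbitrary network need not treat the functions as black boxes, and may arrange their entries in any way. We turn any narrow acyclic model into a many-player protocol whose order of speaking is fixed in advance. We then show that no short order of speaking can follow a random causal order. A pointer-chasing argument, adapted from Nisan and Wigderson [13] (see also [19]), connects the two steps.

Section 2 fixes notation. Section 3 defines simulation and proves the upper bounds. Section 4 presents the lower bound, and Section 5 draws consequences. The main proof is given in full in the appendix.

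## 2 Background

Every variable $X$ has a finite domain $D(X)$ with at least two values. A *state* assigns values to some of the variables, and a *complete state* assigns values to all of them. Logarithms are in base 2. We consider only BKBs that are consequent-complete in the sense of [16], so rules can be collected into groups.

**Definition 1** A *group* $g$ for a variable $X$ consists of a state not assigning $X$, called its *antecedent*, and a probability vector $\theta_g$ on $D(X)$. It stands for the rules "antecedent $\to X=v$" with weights $\theta_g(v)$, for $v\in D(X)$. A *BKB* is a finite set of groups in which any two groups for the same variable have contradictory antecedents.

**Definition 2** An *inference* is a set of rules, at most one for each variable, that can be listed so that each antecedent consists of consequents of earlier rules. A BKB is *complete* if every maximal inference assigns all variables.

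This is the class treated in Theorem 6 of [16], for which rule weights are conditional probabilities.

**Proposition 1** *A BKB is complete if and only if the following holds for every complete state $x$. Each variable $X$ has a group $g_X(x)$ whose antecedent is contained in $x$, and the graph $G_x$, with arcs to each $X$ from the variables of that antecedent, is acyclic.*

**Proof:** Suppose the BKB is complete. An inference that agrees with $x$ but leaves some variable unassigned can be extended by a rule of some group, and we may take the rule of that group that agrees with $x$. Repeating this gives all the groups $g_X(x)$, in a topological order of $G_x$.

Conversely, extend the state of an inference to a complete state $x$. The first unassigned variable $X$ in a topological order of $G_x$ can be derived using $g_X(x)$. □

The distribution of a complete BKB $K$ gives each complete state the weight of its inference [16]:

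$$P_K(x)=\prod_X\theta_{g_X(x)}(x_X). \tag{1}$$

It can be sampled as follows. Draw an independent *coin* $U_g\sim\theta_g$ for every group. Whenever the antecedent of a group has been derived, give its variable the value of its coin. This *forward chaining* ends in a complete state $x$ with $U_{g_X(x)}=x_X$ for all $X$. If any $x$ satisfies these equations, then by induction every step of forward chaining stays within $x$. So the outcome does not depend on the order of the steps, and has distribution (1).

**Definition 3** The *variable graph* has an arc $W\to X$ if $W$ occurs in the antecedent of a group for $X$. A BKB is *acyclic* if this graph is. A variable is *exogenous* if its only group has an empty antecedent.

A Bayes network is an acyclic complete BKB with one group for each row of each conditional probability table.

**Definition 4** A *decomposition* of a BKB is a tree whose nodes, called *bags*, are sets of variables. The variables of each rule must lie together in some bag, and the bags containing any one variable must form a subtree. Its *width* is the maximum over bags $\beta$ of $\sum_{X\in\beta}\log|D(X)|$, and its *treewidth* is the maximum of $|\beta|-1$. The width and treewidth of a BKB are the respective minima over its decompositions.

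For a Bayes network, these are the tree decompositions of the moral graph. If all variables are binary, width equals treewidth plus one. By duplicating bags, we may assume that the tree is rooted and that each bag has at most two children. We also assign each group to one bag containing its variables.

The *intervention* $do(X=v)$ replaces the groups for $X$ by one group with an empty antecedent and weight 1 on $v$ [14]. It preserves completeness, by Proposition 1, and it does not increase width.

**Proposition 2** *Given a complete BKB $K$ and a decomposition of width $\omega$, the posterior of a variable under any interventions and any evidence of positive probability can be computed in $2^\omega$ times polynomially many arithmetic operations. Moreover, $P_K$ is the distribution of a Bayes network of width at most $\omega$.*

**Proof:** Write (1) as a product with one factor per group. The factor of a group $g$ for $X$ is $\theta_g(x_X)$ if its antecedent holds, and 1 otherwise. Each factor lies in a bag, so junction-tree propagation [10] applies. A product of this form also factorizes into conditional distributions along the tree, which gives the Bayes network. □

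## 3 Acyclic Simulation of BKBs

The network of Proposition 2 directs its arcs away from the root of the decomposition, regardless of cause and effect. In particular, exogenous variables generally acquire parents. We now require that their causal role be kept.

**Definition 5** A complete BKB $B$ *simulates* a complete BKB $K$ if it contains all variables of $K$, and for every assignment $e$ to the exogenous variables of $K$, the distributions $P_B(\cdot\mid do(e))$ and $P_K(\cdot\mid do(e))$ agree on the variables of $K$.

The model $B$ may have any number of additional variables, with arbitrary finite domains and arbitrary weights. Nothing is required of interventions on other variables.

**Theorem 1** *Let $K$ be a complete BKB of width $\omega$ whose variable graph has strongly connected components of size at most $s$. Then $K$ is simulated by a Bayes network of width $O(\omega\min(s,3^\omega))$.*

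The first construction below is ordinary unrolling. The second follows the approach of [1] for circuits.

**Proof:** Both constructions keep the exogenous variables as roots.

*Width $O(\omega s)$.* For every other variable $X$, introduce copies $X^1,\dots,X^s$ with domain $D(X)\cup\{\bot\}$, and let $X^0$ denote the constant $\bot$. Call a group for $X$ *enabled in round $i$* if its antecedent holds when each variable $W$ in the component of $X$ is read from $W^{i-1}$, and each other variable is read from itself. At most one group for $X$ is enabled.

For each bag $\beta\ni X$, add a variable $A_\beta^{X,i}$. If a group for $X$ assigned to $\beta$ is enabled in round $i$, this variable is drawn from the weights of that group. Otherwise it copies a non-$\bot$ value from the corresponding variable of a child bag, and equals $\bot$ if there is none. Let $X^i=X^{i-1}$ if the latter is not $\bot$. Otherwise let $X^i=A_\beta^{X,i}$, for the topmost bag $\beta$ containing $X$. Finally, $X$ copies $X^s$, taking an arbitrary value if $X^s=\bot$.

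Ordering by component, then by round, then from the leaves upward shows that the network is acyclic. It performs forward chaining one component at a time. By Proposition 1, each round assigns a new variable of the component until none is left, so $s$ rounds suffice. To decompose the network, enlarge each bag by the copies of its variables, and by their $A$-variables at that bag and its children. Since $\log(|D(X)|+1)\le2\log|D(X)|$, the width is at most $(8s+1)\omega$.

*Width $O(\omega3^\omega)$.* Make each coin a root variable, identifying an exogenous variable with its coin. A bag is assigned at most $2^\omega$ groups per variable, so its coins take at most $\omega2^\omega$ bits.

A bag $\beta$ has at most $\prod_{X\in\beta}(|D(X)|+1)\le3^\omega$ states. Add a variable $R_\beta$ whose value is a map from these states to these states. It takes $O(\omega3^\omega)$ bits and is a function of the coins of $\beta$ and the maps of its children, as follows. To obtain $R_\beta(a)$, start from $a$. Repeatedly apply the groups assigned to $\beta$, and apply each child's map to the current values of the shared variables. Add the resulting assignments to variables of $\beta$, in a fixed order and never overwriting a value, until nothing changes.

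Let $x$ be the outcome of the coins, and suppose $a\subseteq x$. Then no conflict arises, and $R_\beta(a)$ is the restriction to $\beta$ of everything derivable from $a$ by groups at or below $\beta$. This follows by induction, since a subtree meets the other groups only in variables shared with its parent bag.

The restriction of $x$ to the root bag is therefore its map applied to the empty state. For a child $\beta'$ of $\beta$, we have $x|_{\beta'}=R_{\beta'}(x|_{\beta\cap\beta'})$. Add one variable for each restriction $x|_\beta$, and read the non-exogenous variables of $K$ from these. Every family of the network fits into a bag of $O(\omega3^\omega)$ bits on the original tree. □

## 4 The Cost of Removing Cycles

The hard instances pass a word through $n$ random tables, in an order that depends on the context. Let $d\ge2$ be a power of two, let $h\ge1$, and put

$$n=d^h,\qquad N=n^8,\qquad b=\log N.$$

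A *word* is a string of $b$ bits.

**Definition 6** Take the complete $d$-ary tree of height $h$, with root $r$. The BKB $K_{d,h}$ has the following variables:

- word-valued variables $In_u$ and $Out_u$ for each node $u$;
- a *switch* $S_u$ for each internal node $u$, ranging over the $d!$ orderings of its children;
- a word-valued variable $F_{v,a}$ for each leaf $v$ and each word $a$.

The switches, the variables $F_{v,a}$ and $In_r$ are exogenous and uniform. For each internal node $u$, each ordering $\pi=(w_1,\dots,w_d)$ of its children and each word $a$, there are rules

$$
\begin{aligned}
S_u=\pi\ \wedge\ In_u=a\ &\to\ In_{w_1}=a,\\
S_u=\pi\ \wedge\ Out_{w_{i-1}}=a\ &\to\ In_{w_i}=a\qquad(2\le i\le d),\\
S_u=\pi\ \wedge\ Out_{w_d}=a\ &\to\ Out_u=a.
\end{aligned}
$$

For each leaf $v$ and all words $a,a'$, there is a rule

$$In_v=a\ \wedge\ F_{v,a}=a'\ \to\ Out_v=a'.$$

These rules have weight 1, and the other rules in their groups have weight 0. For an assignment $e$ to the exogenous variables, $\Phi(e)$ denotes the first bit of the resulting value of $Out_r$.

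For example, let $d=2$, and let $w,w'$ be sibling leaves. The variable graph contains the cycle $In_w\to Out_w\to In_{w'}\to Out_{w'}\to In_w$. Each value of the switch disables one of its arcs.

The *binary form* of $K_{2,h}$ replaces each word-valued variable by its $b$ bits. Each bit receives the antecedents of the original variable, spelled out in bits.

**Proposition 3** *For fixed $d$, the BKB $K_{d,h}$ is complete and has size $n^{O(1)}$. It has treewidth at most $d+2$ and width at most $(d+2)b+\log d!$, and at most $4n$ of its variables lie on cycles. The binary form of $K_{2,h}$ is complete, has size $2^{O(h)}$, and has width at most $32h+1$.*

**Proof:** In a complete state $x$, the switches specify a depth-first traversal of the tree. List the exogenous variables first. Then list $In_u$ when the traversal enters a node $u\ne r$, and $Out_u$ when it leaves a node $u$. This is a topological order of $G_x$, so Proposition 1 gives completeness.

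For an internal node $u$, let $Q_u$ consist of $S_u$, $In_u$, and $Out_w$ for all children $w$. Take a central bag $Q_u\cup\{Out_u\}$, and attach to it a bag $Q_u\cup\{In_w\}$ for each child $w$. If $w$ is internal, attach its central bag to the latter bag. If $w$ is a leaf, attach instead the bags $\{In_w,Out_w,F_{w,a}\}$ for all $a$. This decomposition has the stated widths.

Only $In$ and $Out$ variables can lie on cycles, and the tree has fewer than $2n$ nodes. The size bounds follow by counting rules. The same order and decomposition serve for the binary form, where $b=8h$. □

**Theorem 2** *Let $d=2$ and $\gamma=25/24$, or let $d\ge128$ and $\gamma=d/96$. Let $B$ be an acyclic complete BKB containing a binary variable $Y$ and the exogenous variables of $K_{d,h}$, where a word-valued variable may be replaced by its bits. If $B$ has width at most $2^{-20}\gamma^h/b$, then for uniformly random $e$,*

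$$\mathbb E_e\,P_B\big(Y=\Phi(e)\mid do(e)\big)<0.51.$$

The intuition is that a fixed sequence of steps serving both orders $ww'$ and $w'w$ must contain $ww'w$ or $w'ww'$. Nesting multiplies this overhead at every level of the tree.

**Proof:** (outline; the complete proof is in the appendix)

1. Cut a decomposition of $B$ into pieces, each holding a small share of the table entries. The pieces evaluate $B$ by announcing their boundary variables. As $B$ is acyclic, they speak in a fixed order.
2. Such a protocol can do little better than guess, unless holders of the $n$ entries actually used get to speak in the order in which those entries are used.
3. If $B$ is narrow, this happens with probability at most $2^{-9}$. □

Let $\mathcal W(\omega,s)$ be the least number such that every complete BKB of width at most $\omega$, with strongly connected components of size at most $s$, has an acyclic simulation of at most that width.

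**Theorem 3**

*(a) For every $h$ there is a complete BKB over binary variables, of width $O(h)$ and size $2^{O(h)}$, all of whose acyclic simulations have width $\Omega(2^{h/17})$.*

*(b) There are arbitrarily large complete BKBs of size $M$, treewidth at most 4 and width $O(\log M)$, all of whose acyclic simulations have width $M^{\Omega(1)}$.*

*(c) For each $0<\epsilon<1$ there is $c>0$ such that for all $\omega,s\ge1$,*

$$c\min(s^{1-\epsilon},2^{c\omega})\ \le\ \mathcal W(\omega,s)\ \le\ O(\omega\min(s,3^\omega)).$$

**Proof:** Given an acyclic simulation of $K_{d,h}$, or of the binary form of $K_{2,h}$, add a variable $Y$ that copies the first bit of $Out_r$. This adds at most 1 to the width, and $Y=\Phi(e)$ holds with certainty under $do(e)$. By Theorem 2, the simulation has width $\Omega(\gamma^h/b)$. Parts (a) and (b) follow from Proposition 3 with $d=2$, since $\log(25/24)>1/17$.

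For (c), the upper bound is Theorem 1. Fix $d\ge128$ with $\log96/\log d\le\epsilon/2$, so that $\gamma^h/b=\Omega(n^{1-\epsilon})$. Take the largest $h$ with $4n\le s$ and $(d+2)b+\log d!\le\omega$. Then $n=\Omega(\min(s,2^{\omega/(8d+16)}))$, with constants depending only on $\epsilon$, which gives the lower bound. If there is no such $h$, then $s$ or $\omega$ is bounded in terms of $\epsilon$, and the claim holds for small $c$ because $\mathcal W\ge1$. □

Deterministic rules are not essential. Mix every deterministic group of $K_{d,h}$ with the uniform distribution at rate $1/(400n)$. All weights become positive, the output is unchanged with probability at least 0.99, and Theorem 2 still applies to any acyclic simulation.

## 5 Consequences for Other Translations

The first consequence does not mention interventions. It concerns networks that merely keep the exogenous variables exogenous.

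**Corollary 1** *Let $d,\gamma$ be as in Theorem 2. Let $B$ be a Bayes network of width at most $2^{-20}\gamma^h/b-1$ that contains the variables of $K=K_{d,h}$ and gives no parents to its exogenous variables. Then the total variation distance between $P_K$ and the corresponding marginal of $P_B$ exceeds $1/4$.*

**Proof:** Add $Y$ as above, and put $\alpha(e)=P_B(Y=\Phi(e)\mid do(e))$. Since $e$ assigns only roots, $P_B(e,\,Y=\Phi(e))=P_B(e)\alpha(e)$. One minus the distance is therefore at most

$$\sum_e\min\big(P_K(e),P_B(e)\alpha(e)\big)\le\sum_e\sqrt{P_K(e)\alpha(e)P_B(e)}\le\sqrt{0.51}<\tfrac34,$$

by the Cauchy-Schwarz inequality and Theorem 2. □

BKBs with small strongly connected components were suggested in [16] as a promising special case. A general BKB cannot be cheaply reduced to this case either.

**Corollary 2** *For each $0<\epsilon<1$ there is a $d$ with the following property. If a complete BKB of width $\omega'$, with strongly connected components of size at most $s'$, simulates $K_{d,h}$, then $\omega's'=\Omega(n^{1-\epsilon})$.*

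**Proof:** In the simulating BKB, replace the groups of each exogenous variable of $K_{d,h}$ by one group with an empty antecedent. Theorem 1 now yields an acyclic simulation of $K_{d,h}$ of width $O(\omega's')$. Choose $d$ as in the proof of Theorem 3(c). □

Finally, the exponential bound of [1] cannot be replaced by a polynomial one, and no cycle breaking in the style of [6] can guarantee a polynomial increase in treewidth.

**Corollary 3** *For every $k$ there is a cyclic AND/OR circuit over input literals, of treewidth $O(k)$ and size $2^{O(k)}$, with the following property. Every acyclic AND/OR/NOT circuit that agrees with its least-fixed-point output on at least 51% of the inputs has treewidth $2^{\Omega(k)}$. The same separation holds, in primal treewidth, between ground stratified programs and acyclic normal programs, viewed as defining a query atom from input facts.*

**Proof:** Start from the binary form of $K_{2,k}$. Use an OR gate for each value of each non-exogenous variable, and an AND gate for each rule of weight 1. The least fixed point is the result of forward chaining, so the circuit computes $\Phi$. To decompose it, replace each variable in a bag by its two gates or literals, and attach one new bag for each AND gate. Reading the same rules as clauses gives the program, in which only input facts are negated.

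The proof of Theorem 2 uses $B$ only through Lemma 1. That lemma holds for acyclic circuits and programs, with $\omega$ equal to treewidth plus one, when wires or clauses are assigned to bags in place of groups. For a shared gate, each player announces the AND or OR of the incoming wires it owns (for a NOT gate, the wire's value, if it owns it). For a shared atom, each player announces whether one of its clauses for that atom has a true body. The rest of the proof is unchanged. □

## 6 Discussion

A representation of a complete BKB can be acyclic, it can preserve the effects of the exogenous variables, and it can have small width. For a BKB of small width, any two of these are available together: use the BKB itself, Proposition 2, or Theorem 1. Theorem 3 shows that all three may be impossible. This supports the case made for cycles in [16], against every acyclic complete model. It also gives a reason to run inference on the cyclic rules directly.

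The result has limits. It is a worst-case statement, and its constants are far from practical sizes. It bounds width, and hence the cost of table-based junction-tree methods, rather than the running time of every algorithm. It also does not apply to encodings that guess values and then impose constraints on them, such as those of [8].

Several questions remain. We have not determined the best constant in the exponent of Theorem 3(a). Our instances use branching decompositions, and we do not know whether the same exponential growth occurs when the decomposition is a path. It would also be useful to know how much width is needed to preserve only interventions on a few variables at a time.

## Appendix

**Theorem 2** *Let $d=2$ and $\gamma=25/24$, or let $d\ge128$ and $\gamma=d/96$. Let $B$ be an acyclic complete BKB containing a binary variable $Y$ and the exogenous variables of $K_{d,h}$, where a word-valued variable may be replaced by its bits. If $B$ has width $\omega\le2^{-20}\gamma^h/b$, then $\mathbb E_e\,P_B(Y=\Phi(e)\mid do(e))<0.51$.*

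**Proof:** Since $\omega\ge1$ and $\gamma\le d$, the hypothesis gives

$$b\le b\omega\le2^{-20}n. \tag{2}$$

Put $\eta=n^{-2}$. An *entry* is a pair $(v,a)$ of a leaf and a word. The values of the switches and of $In_r$ are called *public*.

**Definition 7** In a *scheduled protocol*, the bits of the variables $F_{v,a}$ are partitioned among players. A player *touches* the entry $(v,a)$ if it holds a bit of $F_{v,a}$, and each player touches at most $\eta N$ entries in all. For each time $t=1,\dots,L$, a speaker and a message alphabet of size at least 2 are fixed in advance. The speaker writes a message determined by its own bits, the public values and the earlier messages. The answer is a function of the public values and the messages. The *cost* $C$ is the sum of the logarithms of the alphabet sizes, so $L\le C$.

**Lemma 1** *There is a scheduled protocol of cost $C\le10n^3b\omega$ that answers $\Phi(e)$ with probability at least $\mathbb E_e\,P_B(Y=\Phi(e)\mid do(e))$.*

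**Proof:** Under $do(e)$, each intervened variable has one group, whose value is supplied by $e$. The coins of the other groups are independent of $e$. By averaging, we fix them so that the probability of $Y=\Phi(e)$ does not decrease.

Call a variable of $B$ a *table variable* if it is some $F_{v,a}$ or one of its bits. There are at most $nNb$ of these. Take a decomposition of width $\omega$. By duplicating bags, arrange that each bag has at most two children and is assigned the group of at most one table variable. Mark the bags that are assigned such a group.

Let $m=\eta N/2$, which is an integer. Working upward, cut the edge above a bag whenever the part still attached at or below it has at least $m$ marks. Each resulting piece has at most $1+2(m-1)<\eta N$ marks. The number of cut edges is at most $nNb/m=2n^3b$.

Each piece is a player. It owns the groups assigned to its bags and holds the corresponding table variables. Call a variable *shared* if it occurs in more than one piece. A shared variable occurring in a piece lies in both end bags of some cut edge incident to that piece.

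Process the variables of $B$ in a fixed topological order. We maintain that each player knows the values of all processed variables occurring in its piece. When $X$ is reached, each player can therefore test the antecedents of the groups for $X$ that it owns. Exactly one group for $X$ applies.

If $X$ is not shared, one player owns all its groups and finds its value. If $X$ is shared, or if $X=Y$, then every player whose piece contains $X$ speaks, in a fixed order. It writes the value of $X$ if it owns the applicable group, and $\bot$ otherwise. This maintains the invariant and reveals $Y$, which is the answer.

The speakers and alphabets do not depend on $e$. A message about $X$ costs at most $2\log|D(X)|$. Each cut edge thus accounts for at most $4\omega$ bits, and $Y$ for at most 2 more. Hence $C\le8n^3b\omega+2\le10n^3b\omega$. □

Fix a scheduled protocol. Times range over $\{1,\dots,L,\infty\}$. Let $\mathrm{next}(v,a,t)$ be the first time $t'$ with $t\le t'\le L$ whose speaker touches $(v,a)$, and let it be $\infty$ if there is none.

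Given $e$, let $v_1,\dots,v_n$ be the leaves in the order specified by the switches. Define *pointers* $p_j$ and times $t_j$ by

$$p_1=In_r,\qquad p_{j+1}=F_{v_j,p_j},\qquad t_0=1,\qquad t_j=\mathrm{next}(v_j,p_j,t_{j-1}).$$

Thus $\Phi(e)$ is the first bit of $p_{n+1}$.

**Lemma 2** *The protocol answers $\Phi(e)$ with probability at most*

$$\frac12+\Pr[t_n<\infty]+n\left(b\eta+\sqrt{(C+nb)/N}\right).$$

**Proof:** It suffices to prove this conditionally on the public values, so fix them.

Extend the transcript as follows. For $j=1,\dots,n$, insert $p_{j+1}$ just before message $t_j$, or after all messages if $t_j=\infty$. Pointers inserted at the same place appear in order of their indices. Each bit of a pointer is written by the player who holds it.

The time $t_j$ is determined by $p_1,\dots,p_j$. So at every point, the text already written determines who writes next and which item is written. The content of that item depends only on the earlier text and the writer's own bits.

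It follows that the inputs producing a given prefix of the extended transcript form a product set, with one factor for each player. Given the prefix, the players' inputs are independent and uniform on their factors. A player's factor does not change while that player is silent.

Let $Z_j$ be the prefix just before $p_{j+1}$ is inserted. It determines $p_1,\dots,p_j$. Let $\Delta(\cdot)$ denote total variation distance from the uniform distribution on words, and put

$$\epsilon_j=\mathbb E\,\Delta(p_{j+1}\mid Z_j).$$

No player touching $(v_1,p_1)$ has written in $Z_1$, so $\epsilon_1=0$.

Let $j<n$, and let $H$ be the set of players touching $(v_j,p_j)$. It is determined by $Z_j$ and has at most $b$ members. For a value $z$ of $Z_j$ and a word $a$, define

$$
f(z,a)=\begin{cases}1&\text{if a member of }H\text{ touches }(v_{j+1},a),\\ \Delta(F_{v_{j+1},a}\mid Z_j=z)&\text{otherwise.}\end{cases}
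$$

Between $Z_j$ and $Z_{j+1}$, the only writers are the members of $H$ and the speakers at times $t$ with $t_j\le t<t_{j+1}$. By the definition of $t_{j+1}$, none of these speakers touches $(v_{j+1},p_{j+1})$. If no member of $H$ touches that entry either, then all its holders have been silent. Its distribution given $Z_{j+1}$ is then the same as its distribution given $Z_j$. In both cases,

$$\Delta(p_{j+2}\mid Z_{j+1})\le f(Z_j,p_{j+1}).$$

Since $0\le f\le1$, replacing $p_{j+1}$ by an independent uniform word changes the expectation of the right side by at most $\epsilon_j$. The members of $H$ touch at most $b\eta N$ entries. Hence

$$\epsilon_{j+1}\le\epsilon_j+b\eta+\frac1N\sum_a\mathbb E\,\Delta(F_{v_{j+1},a}\mid Z_j).$$

By Pinsker's inequality and concavity of the square root, the last term is at most

$$\sqrt{\frac1N\sum_a I(F_{v_{j+1},a};Z_j)},$$

where $I$ is mutual information. The entries are independent, so the sum is at most the entropy of $Z_j$. That entropy is at most $C+nb$, because $Z_j$ is a function of the original messages and $p_2,\dots,p_{n+1}$. We conclude that $\epsilon_n\le n(b\eta+\sqrt{(C+nb)/N})$.

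Finally, $Z_n$ determines whether $t_n=\infty$. When it is, $Z_n$ contains all the messages and so determines the answer. Thus the probability that $t_n=\infty$ and the answer equals the first bit of $p_{n+1}$ is at most $1/2+\epsilon_n$. □

Put $q=1/(d\gamma)$. That is, $q=12/25$ if $d=2$, and $q=96/d^2$ if $d\ge128$.

**Lemma 3** *If $2^{16}q^hL\eta\le1$, then $\Pr[t_n<\infty]\le2^{-9}$.*

**Proof:** Given the switches, the table of $v_j$ is independent of $p_1,\dots,p_j$. Hence the words $In_v$, over all leaves $v$, are uniform and independent of one another and of the switches.

Define a random map $T_u$ on times for each node $u$. For a leaf, let $T_v(t)=\mathrm{next}(v,In_v,t)$. For an internal node with $S_u=(w_1,\dots,w_d)$, let $T_u=T_{w_d}\circ\dots\circ T_{w_1}$. Then $T_u(t)\ge t$ and $t_n=T_r(1)$. The maps of the children of $u$, together with $S_u$, are mutually independent.

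We next define a deterministic measure of elapsed time for each node. Let $\mu_v(t)$ be the fraction of the entries of leaf $v$ touched by the speaker at time $t$. Then $\sum_v\mu_v(t)\le\eta$. Set

$$\nu_v=2^{16}\mu_v\quad\text{for a leaf }v,\qquad \nu_u=q\sum_{w\text{ child of }u}\nu_w\quad\text{for an internal node }u.$$

For any of these measures and $t\le t'\le L$, write $\nu(t,t']=\sum_{t<i\le t'}\nu(i)$. Put $\nu(t,\infty]=\infty$ for every $t$, including $t=\infty$. With this convention, the measures of consecutive intervals add.

Let $X_u(t)=\nu_u(t,T_u(t)]$. We show by induction on the tree that for every node $u$ and time $t$,

$$\mathbb E\,2^{-X_u(t)}\le2^{-10}. \tag{3}$$

The case $t=\infty$ is trivial.

*Base case: a leaf $v$.* Let $t^*$ be the last finite time, at least $t$, with $\mu_v(t,t^*]\le2^{-12}$. If $X_v(t)\le16$, then the entry $(v,In_v)$ is touched by a speaker at one of the times $t,\dots,t^*$. This has probability at most $\eta+2^{-12}\le2^{-11}$, using (2). Hence the left side of (3) is at most $2^{-11}+2^{-16}$.

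*Inductive step.* For every child $w$ of $u$ and every time $t$, the induction hypothesis and Markov's inequality give $\Pr[X_w(t)<5]\le1/32$. Let $\tau_w(t)$ be the first time $t'\ge t$ with $\nu_w(t,t']\ge5$, possibly $\infty$. If $X_w(t)\ge5$, then $T_w(t)\ge\tau_w(t)$. So for any children $w,w'$,

$$\tau_{w'}(t)\le\tau_w(t)\ \text{ and }\ X_w(t)\ge5\quad\Longrightarrow\quad\nu_{w'}(t,T_w(t)]\ge5. \tag{4}$$

In words, while the pointer passes through a slow child, the turns given to faster children are used up as well.

Split $(t,T_u(t)]$ into the $d$ consecutive intervals spent in the children. Then $2^{-X_u(t)}$ is a product of $d$ factors, one for each interval, and each factor is at most 1.

*Case $d=2$.* Name the children so that $\tau_{w'}(t)\le\tau_w(t)$. By Jensen's inequality and (3), for either child and any starting time, the corresponding variable $X$ satisfies $\mathbb E\,2^{-qX}\le2^{-10q}$. Thus the second factor has expectation at most $2^{-10q}$, conditionally on the order and on the first interval. If $w'$ goes first, the same bound holds for the first factor.

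If $w$ goes first, write $X=X_w(t)$. By (4), the expectation of the first factor is at most

$$
\begin{aligned}
\mathbb E\big[2^{-qX}\mathbf 1_{X<5}\big]+2^{-5q}\,\mathbb E\,2^{-qX}
&\le2^{5(1-q)}2^{-10}+2^{-15q}\\
&=2^{-10q}\big(2^{-2.6}+2^{-2.4}\big)\le\tfrac12\,2^{-10q}.
\end{aligned}
$$

The two orders are equally likely. Hence

$$\mathbb E\,2^{-X_u(t)}\le\tfrac34\,2^{-20q}=\tfrac34\,2^{-9.6}<2^{-10},$$

where the last step uses $(4/3)^5>4$.

*Case $d\ge128$.* Reveal the children in the order $S_u$, together with their maps, one at a time. Consider one of the first $d/2$ steps, starting at time $t'$. More than $d/2$ children remain. Sort them in increasing order of $\tau_w(t')$.

With conditional probability at least $1/2$, the next child $w$ lies in the later half of this list, counting the middle element if there is one. In that event, at least $d/4$ children $w'$ satisfy $\tau_{w'}(t')\le\tau_w(t')$. Whichever child is chosen, $X_w(t')\ge5$ with probability at least $31/32$.

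By (4), with conditional probability at least $1/3$ this step therefore contributes at least

$$y=q\cdot\frac{5d}{4}=\frac{120}{d}$$

to $X_u(t)$. Since $y\le1$, we have $2^{-y}\le1-y/2$. Consequently

$$\mathbb E\,2^{-X_u(t)}\le(1-y/6)^{d/2}\le\exp(-10)<2^{-10}.$$

This proves (3).

The total mass of $\nu_r$ on the finite times is at most $2^{16}q^hL\eta\le1$. So $t_n<\infty$ implies $X_r(1)\le1$. By (3) and Markov's inequality, this has probability at most $2^{-9}$. □

To finish, apply Lemmas 2 and 3 to the protocol of Lemma 1. Since $q^hn=\gamma^{-h}$ and $L\eta\le10nb\omega$, we have

$$2^{16}q^hL\eta\le10\cdot2^{16}\,b\omega\,\gamma^{-h}\le1,$$

so Lemma 3 applies. By (2), $C+nb\le11n^3b\omega\le n^4$. The last term in Lemma 2 is then at most $(b+1)/n\le2^{-19}$. The probability of a correct answer is thus at most

$$\tfrac12+2^{-9}+2^{-19}<0.51.$$

□

## References

[1] A. Amarilli, P. Bourhis, M. Monet, and P. Senellart. Combined tractability of query evaluation via tree automata and cycluits. In *Proc. ICDT*, 2017. Extended version: arXiv:1612.04203.

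[2] A. Amarilli, F. Capelli, M. Monet, and P. Senellart. Connecting knowledge compilation classes and width parameters. *Theory of Computing Systems*, 64, 2020. arXiv:1811.02944.

[3] C. Boutilier, N. Friedman, M. Goldszmidt, and D. Koller. Context-specific independence in Bayesian networks. In *Proc. UAI*, 1996.

[4] S. Bova and S. Szeider. Circuit treewidth, sentential decision, and query compilation. In *Proc. PODS*, 2017. arXiv:1701.04626.

[5] G. Chiribella, G. M. D'Ariano, P. Perinotti, and B. Valiron. Quantum computations without definite causal structure. *Physical Review A*, 88:022318, 2013.

[6] T. Eiter, M. Hecher, and R. Kiesel. Treewidth-aware cycle breaking for algebraic answer set counting. In *Proc. KR*, pages 269–279, 2021.

[7] S. Facchini and S. Perdrix. Quantum circuits for the unitary permutation problem. In *Proc. TAMC*, 2015.

[8] M. Hecher. Treewidth-aware reductions of normal ASP to SAT - is normal ASP harder than SAT after all? *Artificial Intelligence*, 304, 2022. arXiv:2210.03553.

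[9] D. J. Kleitman and D. J. Kwiatkowski. A lower bound on the length of a sequence containing all permutations as subsequences. *Journal of Combinatorial Theory A*, 21, 1976.

[10] S. L. Lauritzen and D. J. Spiegelhalter. Local computations with probabilities on graphical structures and their application to expert systems. *Journal of the Royal Statistical Society B*, 50, 1988.

[11] S. Micali. Two-way deterministic finite automata are exponentially more succinct than sweeping automata. *Information Processing Letters*, 12, 1981.

[12] B. Milch, B. Marthi, D. Sontag, S. Russell, D. L. Ong, and A. Kolobov. Approximate inference for infinite contingent Bayesian networks. In *Proc. AISTATS*, 2005.

[13] N. Nisan and A. Wigderson. Rounds in communication complexity revisited. *SIAM Journal on Computing*, 22, 1993.

[14] J. Pearl. *Causality*. Cambridge University Press, second edition, 2009.

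[15] D. Poole and N. L. Zhang. Exploiting contextual independence in probabilistic inference. *Journal of Artificial Intelligence Research*, 18, 2003.

[16] T. Rosen, S. E. Shimony, and E. Santos Jr. Reasoning with BKBs - algorithms and complexity. *Annals of Mathematics and Artificial Intelligence*, 40:403–425, 2004.

[17] E. Santos Jr. and E. S. Santos. A framework for building knowledge-bases under uncertainty. *Journal of Experimental and Theoretical Artificial Intelligence*, 11, 1999.

[18] S. E. Shimony, E. Santos Jr., and T. Rosen. Independence semantics for BKBs. In *Proc. FLAIRS*, 2000.

[19] A. Yehudayoff. Pointer chasing via triangular discrimination. *Combinatorics, Probability and Computing*, 29, 2020.
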